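\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newcommand{\dsm}{\textsc{DivorceSM}}
\newcommand{\bdsm}{\textsc{Bounded DivorceSM}}
\newcommand{\sat}{\textsc{$(3,4)$-SAT}}

\title{Reaching Stable Marriage via Divorces:\\ Easy for Lists of Length Three, Hard for Length Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a divorce, as defined by Knuth, the two members of a blocking pair marry, and so do the partners they leave. For strict, incomplete preferences, Chen proved that it is NP-hard to decide whether divorces can turn a given matching into a stable one, even if all lists have length at most eight. She also gave an $O((4d)^\kappa\cdot\kappa!\cdot n^2)$-time algorithm for $n$ agents per side, lists of length at most~$d$, and a budget of $\kappa$ divorces.

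We determine how far these results can be improved. Without a budget, the problem is NP-hard for lists of length at most four. It is polynomial-time solvable if the lists on \emph{one} side have length at most three, however long the other lists are. With a budget, the factor~$\kappa!$ can be removed, and the remaining dependence $d^{\Theta(\kappa)}$ is optimal under the Exponential Time Hypothesis: there is a constant $\gamma>0$ such that time $d^{\gamma\kappa}\cdot n^{O(1)}$ is impossible for every fixed $d\ge4$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, there is no polynomial kernel for~$\kappa$, even if $d=6$.
\end{abstract}

\section{Introduction}

An instance of \textsc{Stable Marriage} has $n$ men and $n$ women, each of whom strictly ranks the acceptable members of the other side. A man and a woman \emph{block} a matching if each would rather be with the other than keep the present situation, and a matching that nobody blocks is \emph{stable}. A stable matching always exists and is easy to compute~\cite{GS}.

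Knuth~\cite{Knuth} asked whether stability can also be attained from an arbitrary matching by \emph{divorces}, in which a blocking pair marries and the two abandoned partners marry each other. Tamura~\cite{Tamura} and Tan and Su~\cite{TanSu} found matchings for which it cannot. This leaves the problem of recognizing the matchings that can reach stability, called \dsm{}; see also Manlove~\cite{Manlove}.

Chen~\cite{Chen} proved that \dsm{} is NP-hard for incomplete preferences, and one of her reductions uses only lists of length at most eight. She also studied the variant with a budget of $\kappa$ divorces, which we call \bdsm{}. She showed that it is W[1]-hard for~$\kappa$, and solvable in $O((4d)^\kappa\cdot\kappa!\cdot n^2)$ time if all lists have length at most~$d$. We address the two questions that these results suggest:
\begin{quote}
\emph{At which list length does hardness begin? Beyond that length, how must the running time depend on the number of divorces?}
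\end{quote}

\paragraph{Our contributions.}
Throughout, preferences are strict and may be incomplete. As in~\cite{Chen}, a divorce requires that both members of the blocking pair have partners and that these partners accept each other. We first lower the list length from eight to four.

\begin{theorem}\label{thm:four}
\dsm{} is NP-hard even if the initial matching is perfect and all preference lists have length at most four.
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, the bound four cannot be lowered on either side, even if the other side is allowed arbitrarily long lists in return.

\begin{theorem}\label{thm:three}
If all lists on one side have length at most three, then \dsm{} is solvable in polynomial time, and in every yes-instance $O(n)$ divorces suffice.
\end{theorem}

Thus, for every pair of bounds $d_U,d_W\in\mathbb N\cup\{\infty\}$ on the lengths of the men's and the women's lists, \dsm{} is in P if $\min\{d_U,d_W\}\le3$, and NP-hard otherwise. For Theorem~\ref{thm:three}, we split the market into parts that evolve independently. A part may have reachable stable matchings that do not form a sublattice of its stable matchings, which is what drives our hardness proof. With lists of length three, however, the men of such a part have at most one list entry left for women outside it. This turns out to be too little to encode a hard problem.

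The side with the shorter lists also governs the running time when there is a budget.

\begin{theorem}\label{thm:alg}
If all lists on one side have length at most~$d$, then \bdsm{} is solvable in $O((4d)^\kappa\cdot n^2)$ time.
\end{theorem}

Under the Exponential Time Hypothesis (ETH), this is optimal up to a constant factor in the exponent, for all list lengths from four upwards.

\begin{theorem}\label{thm:eth}
Assume the ETH.
\begin{enumerate}[(1)]
\item There is a constant $\gamma>0$ such that for no fixed $d\ge4$ can \bdsm{} with all lists of length at most~$d$ be solved in $d^{\gamma\kappa}\cdot n^{O(1)}$ time.
\item For no function~$f$ can \bdsm{} with unrestricted lists be solved in $f(\kappa)\cdot n^{o(\kappa)}$ time.
\end{enumerate}
\end{theorem}

For comparison, the W[1]-hardness reduction in~\cite{Chen} spends $\Theta(h^2)$ divorces on a clique of size~$h$, so it directly excludes only time $f(\kappa)\cdot n^{o(\sqrt\kappa)}$. Lastly, fixed-parameter tractability is unlikely to extend to a polynomial kernel.

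\begin{theorem}\label{thm:kernel}
Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, \bdsm{} has no polynomial kernel for the parameter~$\kappa$, even if all lists have length at most six.
\end{theorem}

\paragraph{Related work.}
The closest work is that of Chen~\cite{Chen}, from which we take two ideas. One is to connect gadgets by pairs that can block but can never marry. The other is her four-divorce edge selector, which we iterate along a tree for Theorems~\ref{thm:eth} and~\ref{thm:kernel}. That selector needs a list of length six to choose between two options, so Theorem~\ref{thm:four} requires different gadgets.

If abandoned partners stay single, then stability is always reachable~\cite{RVV}. Bentert et al.~\cite{BCFW} proved a three-versus-four dichotomy for swaps in housing markets. In their model every swap benefits both traders, whereas a divorce may harm two of its four participants. Bonamy et al.~\cite{Bonamy} studied partner exchanges without preferences and showed that reaching a given perfect matching is PSPACE-complete in bipartite graphs of maximum degree five. Their moves, unlike divorces, are reversible.

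We also use some standard techniques. The last step in the proof of Theorem~\ref{thm:three} is the propagation method for max-closed constraints~\cite{JC}. The description of the matchings in Lemma~\ref{lem:join} is a simple case of the height functions of planar matchings~\cite{Propp}. Grouping variables and clauses, as in Theorem~\ref{thm:eth}, is a familiar route to ETH lower bounds~\cite{CHKX,Traxler}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the definitions. Sections~\ref{sec:four} and~\ref{sec:three} prove the two halves of the dichotomy. Section~\ref{sec:param} proves Theorems~\ref{thm:alg}--\ref{thm:kernel}, and Section~\ref{sec:open} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$ and often abbreviate a pair $\{x,w\}$ to~$xw$.

\paragraph{Stable Marriage (SM).}
An SM instance has a set $U$ of $n$ men and a set $W$ of $n$ women. Each agent has a strictly ordered list of the agents on the other side whom it \emph{accepts}, and acceptance is mutual. A \emph{matching} $M$ is a set of disjoint acceptable pairs, and $M(a)$ is the partner of agent~$a$. An acceptable pair \emph{blocks} $M$ if each of its members is unmatched or prefers the other member to its partner. A matching with no blocking pair is \emph{stable}.

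We use Conway's lattice theorem~\cite{Knuth,GI}: if $N$ and $N'$ are stable perfect matchings, then giving each man the better of his two partners yields a stable perfect matching, denoted $N\vee N'$.

\paragraph{Divorces.}
Suppose that two men $x,y$ both accept two women $v,w$. The operation that replaces the pairs $xv,yw$ of a matching by $xw,yv$ is an \emph{exchange} between $x$ and $y$ on $\{v,w\}$. It is a \emph{divorce} if one of the two new pairs blocks the old matching. A matching is \emph{reachable} if it arises from the initial matching by a sequence of divorces.

\begin{observation}\label{obs}
\begin{enumerate}[(1)]
\item Whether an exchange is a divorce depends only on the preferences of its four agents. Hence a divorce can be executed whenever its two old pairs are present, and consecutive divorces with no common agent commute.
\item The reverse of a divorce is not a divorce.
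\item Divorces do not change the set of matched agents.
\end{enumerate}
\end{observation}

\begin{proof}
Only (2) needs an argument. If $xw$ is the blocking pair, then $x$ prefers $w$ to~$v$ and $w$ prefers $x$ to~$y$. So neither $xv$ nor $yw$ blocks afterwards.
\end{proof}

\paragraph{Central problems.}
\begin{description}
\item[\dsm]
\item[\normalfont\emph{Input:}] An SM instance and an initial matching~$M_0$.
\item[\normalfont\emph{Question:}] Is some stable matching reachable?
\end{description}
In \bdsm{}, the input also contains an integer~$\kappa$, and at most $\kappa$ divorces may be used.

We reduce from \sat{}, the satisfiability problem for CNF formulas in which each clause has exactly three distinct variables and each variable occurs in at most four clauses. The \emph{size} of a formula is the larger of its numbers of variables and clauses. Tovey~\cite{Tovey} proved \sat{} NP-hard by a reduction from 3SAT with linear blow-up. By the sparsification lemma~\cite{IPZ}, the ETH therefore yields an $\varepsilon>0$ such that formulas of size~$m$ cannot be decided in $O(2^{\varepsilon m})$ time.

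\paragraph{Gadgets and links.}
A \emph{gadget} is an SM instance with a perfect initial matching. Its \emph{outcomes} are its reachable stable matchings. An agent is \emph{content} if it is matched to the first entry of its list.

To \emph{link} a man of one gadget with a woman of another, we insert each into the other's list directly after the first entry. Several links at the same agent are placed there in any order. A set of links is \emph{one-way} if there are no two gadgets $A,B$ such that a man of $A$ is linked with a woman of~$B$ and also a man of $B$ is linked with a woman of~$A$.

\begin{lemma}\label{lem:links}
Combine disjoint gadgets by a one-way set of links. Then all divorces take place within gadgets. The reachable stable matchings are exactly the unions of outcomes, one per gadget, in which every link has a content member.
\end{lemma}

\begin{proof}
While all agents are matched within their own gadgets, an exchange between men of different gadgets would need links in both directions. By induction, the gadgets evolve independently, and each evolves as it would alone. A link blocks precisely when neither member is content.
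\end{proof}

\section{NP-hardness for lists of length four}\label{sec:four}

The reduction uses two gadgets.
\begin{itemize}
\item The \emph{variable gadget} is a ring of couples that must pair off in one of two ways. Each way makes some men and some women content, so we can link to either sex.
\item The \emph{clause gadget} has two arms and a center, one for each literal. Each arm either closes, leaving its men content, or opens. An open arm can lend a couple to the center, which is the only way to make the women of the center content.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Let $\varphi$ be a \sat{} formula. For each variable and each clause, take a copy of the corresponding gadget in Figure~\ref{fig:gadgets}. We determine the outcomes of the gadgets before adding links.

\begin{figure}[t]
\[
\begin{array}{r@{\;}l@{\qquad\qquad}r@{\;}l}
\multicolumn{4}{l}{\text{Variable gadget } (i\in\mathbb Z_8):}\\[.5ex]
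u_i\colon & w_{i+1}\succ w_{i-1}\succ\boxed{w_i} & w_i\colon & u_{i+1}\succ u_{i-1}\succ\boxed{u_i}\\[2ex]
\multicolumn{4}{l}{\text{Clause gadget } (i\in\{1,2\}):}\\[.5ex]
a_i\colon & q_i\succ\boxed{p_i} & p_i\colon & \boxed{a_i}\succ b_i\\
b_i\colon & p_i\succ s\succ r_i\succ\boxed{q_i} & q_i\colon & c_i\succ a_i\succ\boxed{b_i}\\
c_i\colon & \boxed{r_i}\succ q_i & r_i\colon & b_i\succ\boxed{c_i}\succ z\succ z'\\[1ex]
z\colon & \boxed{s}\succ s'\succ r_1\succ r_2 & s\colon & z'\succ b_1\succ b_2\succ\boxed{z}\\
z'\colon & \boxed{s'}\succ s\succ r_1\succ r_2 & s'\colon & z\succ\boxed{z'}
\end{array}
\]
\caption{The gadgets for Theorem~\ref{thm:four}. Men are on the left, and boxes show initial partners.}\label{fig:gadgets}
\end{figure}

\begin{claim}\label{cl:var}
The variable gadget has exactly two outcomes, each reached by four divorces. In one, the content agents are those of even index. In the other, they are those of odd index.
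\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
View $\mathbb Z_8$ as a cycle. For a set $F$ of disjoint edges of this cycle, let $\sigma$ swap the two ends of each edge in~$F$ and fix the other vertices. Put $M_F=\{u_iw_{\sigma(i)}\mid i\in\mathbb Z_8\}$. The initial matching is $M_\emptyset$.

Consider an exchange between $u_i$ and $u_j$ in~$M_F$. If $j=\sigma(i)$, it gives all four agents their last choices and is not a divorce. Otherwise, $i$ is adjacent to $\sigma(j)$ and $j$ is adjacent to $\sigma(i)$. Since an $8$-cycle contains no cycle of length three or four, $\sigma$ must fix both $i$ and~$j$. Conversely, the exchange between two adjacent fixed points is a divorce, as all four agents leave their last choices. So the reachable matchings are exactly the matchings $M_F$, and $M_F$ takes $|F|$ divorces.

If $\sigma(i)=i$, then $u_{i-1}w_i$ blocks~$M_F$. Two sets $F$ cover all vertices, and they make exactly the even agents or exactly the odd agents content. Both give stable matchings, because every acceptable pair either has members of both parities or consists of mutual last choices.
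\end{proof}

Call $a_1$, $a_2$, and $s'$ the \emph{ports} of the clause gadget.

\begin{claim}\label{cl:clause}
No outcome of the clause gadget makes all three ports content. For any two ports, some outcome makes both content and is reached by at most five divorces.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
The six agents with index~$i$ form \emph{arm}~$i$, and $z,z',s,s'$ form the \emph{center}. We name three states of an arm:
\[
\text{fresh: }\{a_ip_i,b_iq_i,c_ir_i\},\qquad
\text{closed: }\{a_iq_i,b_ip_i,c_ir_i\},\qquad
\text{open: }\{a_ip_i,b_ir_i,c_iq_i\}.
\]
A fresh arm can close, by the blocking pair $a_iq_i$, or open, by the blocking pair $b_ir_i$. The men of a closed arm and the women of an open arm are content.

The center starts \emph{unturned}, in state $\{zs,z's'\}$, where its men are content. In the \emph{turned} state $\{zs',z's\}$, its women are content. If arm~$i$ is open and the center is unturned, the following three divorces, labeled by their blocking pairs, form a \emph{turn}:
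\[
\{b_ir_i,zs,z's'\}\xrightarrow{\,b_is\,}
\{b_is,zr_i,z's'\}\xrightarrow{\,zs'\,}
\{b_is,zs',z'r_i\}\xrightarrow{\,z's\,}
\{b_ir_i,zs',z's\}.
\]

We show by induction that no other divorce ever occurs. An exchange needs two men who accept two common women. This leaves four types:
\begin{enumerate}[(i)]
\item $a_i$ and $b_i$ on $\{p_i,q_i\}$;
\item $b_i$ and $c_i$ on $\{q_i,r_i\}$;
\item $b_i$ and one of $z,z'$ on $\{s,r_i\}$;
\item $z$ and $z'$.
\end{enumerate}
Types (i) and (ii) are the closing and opening of a fresh arm and their reverses. The reverses are excluded by Observation~\ref{obs}(2). For types (iii) and (iv), consider the state of the center.
\begin{itemize}
\item If it is unturned, type (iii) is the first step of a turn, and type (iv) is not a divorce because both men are content.
\item During a turn through arm~$i$, woman $s$ is with~$b_i$. The only exchanges of these types are the next step of the turn and the reverse of the previous step.
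\item If it is turned, both women in any exchange of these types are content, so the exchange is not a divorce.
\end{itemize}

A stable matching admits no divorce. Hence, in an outcome, no arm is fresh, no turn is in progress, and the center is turned if and only if some arm is open. Port $a_i$ is then content exactly when arm~$i$ is closed, and port $s'$ exactly when the center is turned. This proves the first assertion.

Closing both arms makes all men content. This gives an outcome in which $a_1$ and $a_2$ are content. Alternatively, close arm~$j$, open the other arm, and perform the turn. Now the men of arm~$j$ and all women outside arm~$j$ are content. The only acceptable pairs with no content member are $zr_j$ and $z'r_j$, and $r_j$ prefers her partner $c_j$ to both men. So this is an outcome in which $a_j$ and $s'$ are content.
\end{proof}

We read the even outcome of a variable gadget as \emph{true} and the odd outcome as \emph{false}. Assign the three literals of each clause to its three ports. Link each port with an agent of the opposite sex in the gadget of the literal's variable, using an even index for a positive literal and an odd index for a negative one. A variable gadget has four agents of each sex and parity, so no agent needs more than one link. Linked agents originally have lists of length at most three, so all lists now have length at most four.

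Any two gadgets share at most one link, so Lemma~\ref{lem:links} applies. The reachable stable matchings correspond to a truth assignment together with outcomes of the clause gadgets in which the port of every false literal is content. By Claim~\ref{cl:clause}, such outcomes exist if and only if every clause has a true literal. Thus a stable matching is reachable if and only if $\varphi$ is satisfiable. In that case $9m$ divorces suffice, where $m$ is the size of~$\varphi$.
\end{proof}

\section{A polynomial-time algorithm for lists of length three on one side}\label{sec:three}

In this section, every man accepts at most three women; the other case is symmetric. The women's lists are unrestricted, and $M_0$ need not be perfect. We partition the matched agents into path-like parts, analyze a single part, and then coordinate the parts.

\subsection{Strips}

A single matched man $x$ is a \emph{strip}, with \emph{end set} $E(x)=\{M_0(x)\}$. For $k\ge2$, a \emph{strip} is a sequence $x_1,\dots,x_k$ of distinct matched men, together with two-element sets of women $P_1,\dots,P_{k-1}$, such that:
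\begin{enumerate}[(S1)]
\item $x_i$ and $x_{i+1}$ both accept both women of~$P_i$;
\item $|P_{i-1}\cap P_i|=1$ for $1<i<k$, and the sets $P_i$ containing any given woman have consecutive indices;
\item $P_1\cup\dots\cup P_{k-1}=\{M_0(x_1),\dots,M_0(x_k)\}$.
\end{enumerate}
Its \emph{end men} $x_1$ and $x_k$ have end sets $E(x_1)=P_1$ and $E(x_k)=P_{k-1}$. The other men are \emph{inner}. The only man of a one-man strip is also an end man. We put $P_0=P_k=\emptyset$.

For a strip $S$, let $W(S)$ be the set of initial partners of its men. Let $I_S$ be the gadget obtained by restricting the instance and $M_0$ to these men and women. An \emph{exit} of $S$ is an acceptable pair $xw$ with $x$ in $S$ and $w\notin W(S)$.

An inner man $x_i$ accepts exactly the three women of $P_{i-1}\cup P_i$. Hence only end men lie in exits, and \emph{every strip has at most two exits}. By (S2), for $i<j$, a woman in both $P_{i-1}\cup P_i$ and $P_{j-1}\cup P_j$ lies in all of $P_i,\dots,P_{j-1}$. Consequently,
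\begin{equation}\label{eq:consec}
\text{if $P_{i-1}\cup P_i$ and $P_{j-1}\cup P_j$ share two women, then $j=i+1$ and these women form $P_i$.}
\end{equation}

\begin{lemma}\label{lem:partition}
In polynomial time, the matched men can be partitioned into strips such that every divorce in every sequence starting at $M_0$ takes place within one gadget~$I_S$.
\end{lemma}

\begin{proof}
Start with one-man strips. Suppose that two different strips have end men $x$ and~$y$, and that there are $v\in E(x)$ and $w\in E(y)$ such that $x$ accepts $w$ and $y$ accepts~$v$. Reverse the strips if necessary and concatenate them, making $x$ and $y$ consecutive with the set $\{v,w\}$ between them. The two strips have disjoint sets of women, so (S1)--(S3) hold for the result. Repeat this for as long as possible.

Now consider a matching in which the men of each final strip $S$ are matched into $W(S)$. Suppose that men $x$ and $y$ of different strips can exchange their partners $v$ and~$w$. Then $xw$ is an exit, so $x$ is an end man. If his strip has at least two men, he accepts exactly the women of $E(x)\cup\{w\}$. Whatever the size of his strip, it follows that $v\in E(x)$. Likewise $w\in E(y)$, so the two strips could have been concatenated, a contradiction. The lemma follows by induction along the sequence.
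\end{proof}

\subsection{The outcomes of one strip}

An end man may accept a distant woman of his own strip. This can create exchanges other than those between consecutive men. The next lemma shows that all repeated divorces are nevertheless confined to a bounded set of agents.

\begin{lemma}\label{lem:oracle}
Given a strip $S$ and a set of permitted partners for each agent of~$I_S$, one can decide in polynomial time whether some outcome of $I_S$ gives every agent a permitted partner. If $S$ has $k$ men, then every reachable matching of $I_S$ is reachable by $O(k)$ divorces.
\end{lemma}

\begin{proof}
The case $k=1$ is trivial, so let $k\ge2$. Let $X$ be the set of women in $W(S)$ accepted by $x_1$ or~$x_k$. Then $|X|\le6$. Call a divorce \emph{central} if both of its women are in~$X$.

A non-central divorce involves two inner men. By \eqref{eq:consec}, it is an exchange between some $x_i$ and $x_{i+1}$ on $P_i\not\subseteq X$. By Observation~\ref{obs}(2), there is at most one such divorce for each~$i$. Call it $D_i$ if it exists.

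\emph{Each $D_i$ occurs at most once in any sequence.} To see this, take $w\in P_i\setminus X$. All divorces involving $w$ are non-central, so each changes the index of her partner by one. Only $D_i$ moves this index between $i$ and $i+1$, and it always does so in the same direction.

Central divorces only permute the partners of the women in~$X$. A shortest sequence leading to a given matching therefore never has $6!$ central divorces in a row. This proves the second assertion.

For the first assertion, let the \emph{core} be the set of men of $S$ who accept at least two women of~$X$. By \eqref{eq:consec}, any two women are jointly accepted by at most two inner men. So the core has at most $2+2\binom62=32$ men. It contains both men of every central divorce. Partition the men of $S$ into \emph{units}: the core is one unit, and every other man is a unit by himself.

We set up a constraint system. It has a variable $N(a)$ for each agent~$a$, ranging over the permitted partners of~$a$. It also has a variable $\tau_i\in[k]\cup\{\infty\}$ for each~$D_i$. The divorces $D_i$ with finite $\tau_i$ are \emph{scheduled}, in the order of their values, with ties broken by index. There are two kinds of constraints.
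\begin{enumerate}[(a)]
\item For each acceptable pair $xw$ of $I_S$, we require that $N(x)=w$ if and only if $N(w)=x$. We also forbid that $x$ prefers $w$ to $N(x)$ while $w$ prefers $x$ to $N(w)$.
\item For each unit, follow the partners of its men alone, starting from~$M_0$. We require that the scheduled divorces involving the unit can be carried out in order and leave each of its men $x$ with $N(x)$. Here a divorce can be carried out if each participating man \emph{of the unit} has the partner whom it takes from him; he then receives its other woman. For the core, central divorces may be inserted anywhere, subject to the same rule.
\end{enumerate}

An outcome with permitted partners satisfies these constraints if we number the non-central divorces leading to it in order of occurrence. Conversely, given a satisfying assignment, take the scheduled divorces in order and insert the central divorces supplied by the core's constraint. By induction, every man has at each step the partner recorded for him by his unit. Every divorce thus finds both of its old pairs present and can be executed. The resulting matching is~$N$, which is stable by~(a).

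It remains to solve the system. Each constraint has boundedly many variables and can be tested efficiently. For the core, this is a search over at most $3^{32}$ assignments of partners at each of boundedly many stages. Enumerate the polynomially many joint values of the variables in the core's constraint and of $N(w)$ for $w\in X$. The unassigned variables of every remaining constraint then lie within one of the sets
\[
B_i=\{N(x_i),\tau_{i-1},\tau_i\}\cup\{N(w)\mid w\in P_{i-1}\cup P_i\},\qquad 1<i<k,
\]
where nonexistent variables are omitted. Each $B_i$ has at most six elements, and by (S2) each variable occurs in consecutive sets. Dynamic programming over the assignments to $B_2,\dots,B_{k-1}$ takes polynomial time.
\end{proof}

If a strip has two exits, its end men have no list entries to spare for distant women of the strip. We show that the lattice structure then survives.

\begin{lemma}\label{lem:join}
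If $S$ has two exits and $N,N'$ are outcomes of $I_S$, then so is $N\vee N'$.
\end{lemma}

\begin{proof}
The matching $N\vee N'$ is stable in~$I_S$, so only reachability is at issue. We may assume $k\ge2$. Within $I_S$, every man $x_i$, including the end men, now accepts exactly $P_{i-1}\cup P_i$.

Let $K$ be a perfect matching of $I_S$ and let $i\in[k-1]$. The men $x_1,\dots,x_i$ accept only the $i+1$ women of $P_1\cup\dots\cup P_i$. The $i-1$ of these women who are outside $P_i$ are accepted by no later man. Hence exactly one woman of $P_i$ has a $K$-partner of index greater than~$i$. Call her $\omega_i(K)$. These values determine the set of partners of each prefix of the strip, and so they determine~$K$.

By \eqref{eq:consec}, every exchange is between some $x_i$ and $x_{i+1}$ on~$P_i$. It changes $\omega_i$ and no other~$\omega_j$. Call $i$ \emph{free} if the exchange that changes $\omega_i$ away from $\omega_i(M_0)$ is a divorce.

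\begin{claim}\label{cl:free}
A perfect matching $K$ of $I_S$ is reachable if and only if $\omega_i(K)=\omega_i(M_0)$ for every $i$ that is not free.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
Necessity is immediate. For sufficiency, let $J\ne K$ be any perfect matching of $I_S$, and let $\Delta=\{i\mid\omega_i(J)\ne\omega_i(K)\}$. We find an $i\in\Delta$ such that $x_i$ and $x_{i+1}$ can exchange their partners in~$J$.

Suppose that $i\in\Delta$ and $J(x_i)\notin P_i$. Then $i>1$, and we can write $P_{i-1}=\{v,w\}$ and $P_i=\{w,w'\}$ with $J(x_i)=v$. Thus $\omega_{i-1}(J)=v$, the $J$-partner of $w$ has index below~$i$, and $\omega_i(J)=w'$. Since $i\in\Delta$, we get $\omega_i(K)=w$ and hence $\omega_{i-1}(K)=w$. Therefore $i-1\in\Delta$. Reading the strip backwards shows in the same way that $i\in\Delta$ and $J(x_{i+1})\notin P_i$ imply $i+1\in\Delta$.

The first implication shows that $i=\min\Delta$ satisfies $J(x_i)\in P_i$. Take the largest $i\in\Delta$ with $J(x_i)\in P_i$. If $J(x_{i+1})\notin P_i$, then $i+1\in\Delta$ and $J(x_{i+1})\in P_{i+1}$, contrary to maximality. So $x_i$ and $x_{i+1}$ are matched to the two women of~$P_i$, as required.

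By repeating this step, we get from $M_0$ to $K$ by exchanges that change each differing value $\omega_i$ once and no other value. All these indices are free, so all these exchanges are divorces.
\end{proof}

Let $i$ be an index that is not free, and let $w=\omega_i(M_0)$. In both $N$ and $N'$, the partner of $w$ has index greater than~$i$. She has one of these two partners in $N\vee N'$, so $\omega_i(N\vee N')=w$. Claim~\ref{cl:free} completes the proof.
\end{proof}

\subsection{Combining the strips}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Compute the partition of Lemma~\ref{lem:partition}. Call an acceptable pair \emph{outer} if it does not lie within one gadget~$I_S$. Every outer pair is an exit or contains an unmatched man. A member of an outer pair \emph{declines} it if he or she has a partner and prefers that partner to the other member. By Lemma~\ref{lem:partition}, the reachable stable matchings are exactly the unions of outcomes, one per strip, in which every outer pair is declined by some member.

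We maintain a set $Z$ of outer pairs with the following invariant: in every reachable stable matching, each pair of $Z$ is declined by its woman. Initially, $Z$ consists of the outer pairs whose man is unmatched. Call an outcome of $I_S$ \emph{$Z$-good} if each woman of $W(S)$ declines all pairs of $Z$ that contain her. We apply the following rule for as long as possible.
\begin{quote}
If $xw\notin Z$ is an exit of $S$, and there is no $Z$-good outcome of $I_S$ in which $x$ declines $xw$, then add $xw$ to~$Z$.
\end{quote}
A reachable stable matching restricts to a $Z$-good outcome on every strip, so the rule preserves the invariant. Lemma~\ref{lem:oracle} tests its condition in polynomial time, and it is applied at most $2n$ times.

At the end, we answer no if some pair of $Z$ contains an unmatched woman or some strip has no $Z$-good outcome. This is correct by the invariant.

Otherwise we answer yes. To justify this, we find for each strip $S$ a $Z$-good outcome in which all exits of $S$ outside $Z$ are declined by their men.
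\begin{itemize}
\item If there is no such exit, any $Z$-good outcome will do.
\item If there is one, a suitable outcome exists because the rule no longer applies.
\item If there are two, then for the same reason there are $Z$-good outcomes $N$ and $N'$, one for each exit. By Lemma~\ref{lem:join}, $N\vee N'$ is an outcome. Each man has the better of his two partners, so both exits are declined. Each woman has one of her two partners, so the outcome is $Z$-good.
\end{itemize}
In the union of the chosen outcomes, the pairs of $Z$ are declined by their women and all other outer pairs by their men. This union is a reachable stable matching. Summing the bound of Lemma~\ref{lem:oracle} over the strips shows that $O(n)$ divorces suffice to reach it.
\end{proof}

\section{Parameterizations}\label{sec:param}

We now impose a budget of $\kappa$ divorces. We give the faster algorithm first and then show its limits.

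\subsection{Removing the factorial}

The algorithm avoids trying independent divorces in all possible orders. It guesses a divorce that has to happen, works backwards to the divorces that must precede it, and executes each one as soon as it is ready.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Assume that the men's lists have length at most~$d$. We keep a current matching~$M$, initially $M_0$, and a stack of acceptable pairs, initially empty. Each step branches as follows.
\begin{itemize}
\item Suppose the stack is empty. Accept if $M$ is stable. Otherwise fix a blocking pair $uw$, choose a matched man $x\in\{u,M(w)\}$ and a woman $w'$ on his list, and push $xw'$.
\item Suppose $xw$ is on top of the stack. Either pop it and exchange the partners of $x$ and $M(w)$, or choose a woman $w'$ on the list of $y=M(w)$ and push $yw'$.
\end{itemize}
A branch is abandoned if its operation is undefined, if an exchange is not a divorce, or if it would make more than $\kappa$ pushes. Acceptance is clearly correct.

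For a yes-instance, we exhibit a branch with the following invariant. There is a sequence $L$ of divorces from $M$ to a stable matching such that $|L|$ plus the number of pops so far is at most~$\kappa$. For each entry $xw$ of the stack, the first divorce of $L$ involving $x$ exists and matches him to~$w$. Higher entries correspond in this way to strictly earlier divorces of~$L$. The invariant implies that at most $\kappa$ pushes have been made.

Note that the first divorce of $L$ involving an agent is also the first one involving its partner in~$M$. If the stack is empty and $uw$ blocks~$M$, then $L$ involves $u$ or~$w$. So it involves $u$ or $M(w)$, and some push preserves the invariant.

Now let $xw$ be on top, and let $D$ be the corresponding divorce. If $w$ takes part in a divorce before~$D$, then the first divorce of $M(w)$ precedes~$D$, and we push the pair that it creates for him. Otherwise, no divorce before $D$ involves $x$, $M(x)$, $w$, or $M(w)$. By Observation~\ref{obs}(1), we may move $D$ to the front of~$L$, execute it, and pop. The men in lower entries do not take part in~$D$, as their first divorces come later. So the invariant is preserved, and this branch eventually accepts.

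A branch has at most $2\kappa$ steps. Each involves one binary choice, and at most $\kappa$ of them also involve a choice among at most $d$ women. The search tree thus has $O(4^\kappa d^\kappa)$ nodes, each of which takes $O(n^2)$ time.
\end{proof}

\subsection{Selecting a leaf of a tree}

Both lower bounds need a gadget that chooses among many options with few divorces. We obtain one by placing the edge selector of~\cite{Chen} at every inner node of a rooted tree~$T$.

The \emph{selector} of $T$ has men $a_v,b_v$ and women $p_v,q_v$ for each node~$v$. Below, $\pi$ is the parent of~$v$, and a bracket stands for the indicated agents of all children $c$ of~$v$, in any order. Entries that do not exist are omitted.
\[
\begin{array}{r@{\;}l@{\qquad\qquad}r@{\;}l}
a_v\colon & q_v\succ q_\pi\succ p_v\succ[p_c] & p_v\colon & a_v\succ a_\pi\succ b_v\succ b_\pi\\[.3ex]
b_v\colon & p_v\succ[p_c]\succ q_v\succ[q_c] & q_v\colon & b_v\succ b_\pi\succ[a_c]\succ a_v
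\end{array}
\]
Let $K_v$ be the matching that consists of $a_vq_v$ and $b_vp_v$, together with $a_tp_t$ and $b_tq_t$ for all nodes $t\ne v$. We say that $K_v$ \emph{selects}~$v$. In such a matching, $b_t$ is content exactly when $t$ is selected, and $q_t$ is content exactly when $t$ is not. The initial matching selects the root.

\begin{lemma}\label{lem:selector}
The outcomes of the selector are the matchings $K_v$ for the leaves $v$ of~$T$. A leaf at depth $h$ is reached by $4h$ divorces.
\end{lemma}

\begin{proof}
Let $c$ be a child of~$v$. The following four divorces lead from $K_v$ to~$K_c$. Each row gives the partners of the four men and the only blocking pair among the eight agents of $v$ and~$c$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & $a_v$ & $b_v$ & $a_c$ & $b_c$ & blocking pair\\
\midrule
$K_v$ & $q_v$ & $p_v$ & $p_c$ & $q_c$ & $a_cq_v$\\
 & $p_c$ & $p_v$ & $q_v$ & $q_c$ & $a_vp_v$\\
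 & $p_v$ & $p_c$ & $q_v$ & $q_c$ & $b_cp_c$\\
 & $p_v$ & $q_c$ & $q_v$ & $p_c$ & $b_vq_v$\\
$K_c$ & $p_v$ & $q_v$ & $q_c$ & $p_c$ & none\\
\bottomrule
\end{tabular}
\end{center}
Consider blocking pairs in the first four rows that contain an agent of another node. The women of other nodes are content, so this agent is a man. The man $a_\pi$ prefers his partner to~$p_v$. The man $b_\pi$ prefers his partner to~$q_v$ and is last on the list of~$p_v$. The woman $q_c$ prefers her partner to $a_t$ for every child $t$ of~$c$.

This leaves only the pairs $a_{c'}q_v$ for other children $c'$ of~$v$. In the first row, such a pair starts the corresponding sequence for~$c'$. In the next three rows it yields no divorce, because $a_c$ does not accept~$p_{c'}$.

Thus every sequence of divorces moves the selection down the tree, and the matching is unstable until a leaf is selected. If $v$ is a leaf, then $K_v$ is stable: the men of $v$ and the women of all other nodes are content, and $a_\pi,b_\pi$ do not block for the reasons above.
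\end{proof}

\subsection{Lower bounds on the running time}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Let $\varphi$ be a \sat{} formula of size~$m$, and let $g\ge1$ be an integer. Split the variables into at most $\lceil m/g\rceil$ groups of size at most~$g$, and do the same with the clauses.
\begin{itemize}
\item For each group of variables, take the selector of a star whose leaves are the at most $2^g$ truth assignments to the group.
\item For each group of clauses, take the selector of a star whose leaves are the at most $3^g$ ways to pick one literal from each clause of the group. In these selectors, interchange the roles of men and women.
\end{itemize}
All stars are rooted at their centers. Whenever an assignment $\alpha$ falsifies a literal picked by~$\beta$, link the woman $q_\alpha$ with the man~$q_\beta$.

The links are one-way, and the link $q_\beta q_\alpha$ has no content member exactly when both $\alpha$ and $\beta$ are selected. By Lemmas~\ref{lem:links} and~\ref{lem:selector}, a stable matching is reachable if and only if $\varphi$ is satisfiable. In that case $8\lceil m/g\rceil$ divorces suffice.

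The instance has $n\le8\lceil m/g\rceil\,3^g$ agents per side. The variables of one group occur in at most $4g$ groups of clauses, and the literals picked by one leaf concern at most $g$ groups of variables. Hence every list has length at most $3+4g\cdot3^g\le16^g$.

Let $\varepsilon$ be the constant from Section~\ref{sec:prelim}.

\smallskip\noindent\textbf{Statement (1).} Put $\gamma=\varepsilon/65$ and fix $d\ge4$. If $d<16$, use the instance from the proof of Theorem~\ref{thm:four} with $\kappa=9m$. Then $\kappa\log_2d\le36m$. If $d\ge16$, use the instance above with $g=\lfloor\log_{16}d\rfloor$ and $\kappa=8\lceil m/g\rceil$. Then $\log_2d\le8g$, so $\kappa\log_2d\le64(m+g)$. In both cases all lists have length at most~$d$, and $n=O(m)$ because $d$ is fixed. An algorithm with running time $d^{\gamma\kappa}\cdot n^{O(1)}$ would decide $\varphi$ in $O(2^{\varepsilon m})$ time.

\smallskip\noindent\textbf{Statement (2).} Fix an integer~$k$, and put $g=\lceil m/k\rceil$ and $\kappa=8k$. Then $n=O(3^{m/k})$, and the instance can be built in time polynomial in $n$ and~$m$. If $k$ is a sufficiently large constant, an algorithm with running time $f(\kappa)\cdot n^{o(\kappa)}$ would again decide $\varphi$ in $O(2^{\varepsilon m})$ time.
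\end{proof}

\subsection{No polynomial kernel}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Let $\varphi_1,\dots,\varphi_t$ be \sat{} formulas with the same variables and the same number of clauses. Let $r$ be the number of variables plus the number of clauses in each. By the cross-composition theorem~\cite{BJK}, it suffices to build, in polynomial time, an instance with $\kappa$ polynomial in $r+\log t$ that is a yes-instance exactly when some $\varphi_h$ is satisfiable.

We use $2r$ selectors of binary trees, each of depth at most $\lceil\log_2(3t)\rceil$.
\begin{itemize}
\item Each variable has a selector with leaves $(h,\beta)$, where $h\in[t]$ and $\beta$ is a truth value.
\item Each clause index $j$ has a selector with leaves $(h,\ell)$, where $h\in[t]$ and $\ell\in[3]$.
\item Number the selectors above as $T_1,\dots,T_r$. There are further selectors $Z_1,\dots,Z_r$, each with leaf set~$[t]$.
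\end{itemize}
For leaves $v,v'$ of different selectors, the link between $q_v$ and $b_{v'}$ has no content member exactly when $v$ is selected and $v'$ is not. So it enforces the implication $v\Rightarrow v'$. We add the following implications.
\begin{enumerate}[(i)]
\item Leaf $h$ of $Z_i$ implies leaf $h$ of $Z_{i+1}$, for $i<r$.
\item Each leaf $(h,\cdot)$ of $T_i$ implies leaf $h$ of~$Z_i$.
\item Leaf $(h,\ell)$ for clause index~$j$ implies the variable leaf $(h,\beta)$ that makes the $\ell$th literal of the $j$th clause of $\varphi_h$ true.
\end{enumerate}
No two selectors have implications in both directions, so the links are one-way. A choice of leaves satisfies (i) and (ii) exactly when all selectors use the same index~$h$. It then satisfies (iii) exactly when the selected assignment makes the selected literal of every clause of $\varphi_h$ true. By Lemmas~\ref{lem:links} and~\ref{lem:selector}, a stable matching is reachable if and only if some $\varphi_h$ is satisfiable. In that case $\kappa=8r\lceil\log_2(3t)\rceil$ divorces suffice.

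Without links, the selector of a binary tree has lists of length at most six. At a leaf~$v$, the woman $q_v$ has at most three entries and receives at most two links. The man $b_v$ has two entries and receives at most four links. So all lists have length at most six.
\end{proof}

\section{Open questions}\label{sec:open}

Theorems~\ref{thm:four} and~\ref{thm:three} locate the boundary between P and NP-hardness for all bounds on the list lengths. Below this boundary, linearly many divorces suffice whenever stability is reachable. Do polynomially many suffice when all lists have length at most four? If so, that case is NP-complete. We also leave open whether \bdsm{} has a polynomial kernel for lists of length four or five, and what the best constant in the exponent of $d^{\Theta(\kappa)}$ is. Finally, the polynomial in Theorem~\ref{thm:three} has a large degree, which a closer study of the ends of a strip might reduce.

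\end{document}
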